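\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Scent}{\widehat S^{(B)}_{\mathrm{cent}}}
\newcommand{\Sswamp}{\widehat S^{(B)}_{\mathrm{swamp}}}

\title{One Covariance Identity\\ Recovers Curvature from Calibrated Target Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The curvature of a loss can be measured with mini-batch gradients if suitable noise is added to the targets. Jamshidi, Haitsiukevich, Gionis and Puolam\"aki proved this for two estimators of the Generalised Gauss--Newton (GGN) matrix. Their centred estimator is unbiased for the batch GGN. Their swamping estimator has bias of order $1/(n\beta)$ for the population GGN, where $n$ is the batch size and $\beta$ the noise level. The original proof carries out a separate covariance calculation for each estimator. We prove the whole theorem with a single calculation, which consists of the mean square of one scalar and one sum of covariances. The reason this suffices is that constants are independent random variables, so the centred estimator is the swamping estimator of a constant batch. The proof is self-contained, needs no additional assumptions, and also applies to vector outputs.
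\end{abstract}

\section{Introduction}

Training algorithms often see only gradients averaged over a mini-batch, while tasks such as preconditioning call for curvature. \citet{jamshidi2026calibrated} connect the two by perturbing each target with noise whose variance is proportional to the second derivative of the loss in the model output. Their main result (Theorem~3.1 there) states that outer products of the resulting gradients recover the Generalised Gauss--Newton (GGN) matrix in expectation.

The result has two parts that look different. In the first, the batch is held fixed, the noisy gradient is centred at the clean gradient, and recovery is exact. In the second, the batch is random, the centre is the population mean, and a bias appears. The original proof treats the parts in turn. For the second, it splits each gradient into a data vector and a noise vector, expands the covariance into four matrices, and evaluates them one by one.

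We show that both parts are the same identity. We compute the covariance of the noisy batch gradient for samples that are independent but need not share a distribution. Allowing different distributions adds no work, and it makes a fixed batch a special case.

\textbf{Contributions.} First, we give a proof of the full theorem in which the centred estimator needs no calculation of its own and no cross-covariance matrix is formed (Appendix~\ref{app:main}). Second, we read off the versions for vector outputs and for the layer blocks of ReLU networks. Finally, we compare the proof with the original one and with the shortest argument that we can assemble from earlier work.

\section{Related work}

\paragraph{Noise in the targets.}
For the squared loss, \citet{damian2021label} split a label-noise SGD step into the full gradient, mini-batch noise and label noise, and note that the covariance of the label-noise term is a multiple of the Gauss--Newton matrix. For linear regression, \citet{jamshidi2026information} show that target noise of variance $n$ makes the batch-gradient covariance equal to the Hessian up to $\mathcal O(1/n)$. The closest work is \citet{jamshidi2026calibrated}, to whom the estimators and the theorem below are due. We keep one step of their proof, the reduction of a batch covariance to one-sample covariances. They also remark that the centred identity holds for every fixed batch.

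\paragraph{Curvature from random gradients.}
\citet{chapelle2011improved} estimate the diagonal of the Gauss--Newton matrix by back-propagating random vectors. \citet{martens2012estimating} extend this to Hessians, and their Section~2.6 explains unbiasedness by the identity $\E[Fvv^\top F^\top]=FF^\top$ for $\E[vv^\top]=I$. The Gauss--Newton--Bartlett estimator \citep{wei2020implicit,liu2024sophia} obtains the random vector by sampling labels from the model. These arguments already give a short proof of the centred identity, but they hold the batch fixed and do not give the swamping bias. The difference between outer products of clean gradients and curvature is examined by \citet{kunstner2019limitations}.

\section{Theory and definitions}

\subsection{Definitions}

We use the setting of \citet{jamshidi2026calibrated}. The parameter $w\in\R^d$ is fixed and mostly omitted from the notation. A batch is $B=\{(x_i,y_i)\}_{i=1}^n$, the model $f_w(x)$ has a scalar output, and the loss is $\ell(z,y)=A(z)-yz$ with $A$ convex and twice differentiable. Write
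\begin{equation}
J_i=\nabla_w f_w(x_i),\qquad r_i=A'(f_w(x_i))-y_i,\qquad a_i=A''(f_w(x_i)).
\end{equation}
The loss gradient of sample $i$ is $g_i=r_iJ_i$, and the batch gradient is $g^{(B)}=\sum_i g_i/n$. The batch and population GGN matrices are
\begin{equation}\label{eq:ggn}
\boxed{G^{(B)}=\sum\nolimits_{i=1}^n a_iJ_iJ_i^\top/n
\quad\text{and}\quad G=\E[G^{(B)}].}
\end{equation}
We assume that, for every $i$,
\begin{equation}\label{eq:moments}
\E\bigl[r_i^2\|J_i\|_2^2\bigr]<\infty,\qquad \E\bigl[a_i\|J_i\|_2^2\bigr]<\infty .
\end{equation}
The original statement also assumes $\E\|J_i\|_2^4<\infty$, which neither its proof nor ours uses. For a random vector $Z$, we write $\Cov(Z)=\E[ZZ^\top]-\E[Z]\E[Z]^\top$.

\subsection{Calibrated noise and the two estimators}

Fix $\beta>0$. Given the batch, draw $\xi_1,\dots,\xi_n$ independently, each from a law determined by its own sample, and perturb the targets by
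\begin{equation}\label{eq:noise}
\boxed{\tilde y_i=y_i+\sqrt\beta\,\xi_i,\qquad
\E[\xi_i\mid x_i,y_i]=0,\qquad \E[\xi_i^2\mid x_i,y_i]=n\,a_i.}
\end{equation}
The noise law is otherwise arbitrary. With these targets the gradients become
\begin{equation}
\tilde g_i=(r_i-\sqrt\beta\,\xi_i)\,J_i,\qquad
\tilde g^{(B)}=\sum\nolimits_{i=1}^n\tilde g_i/n .
\end{equation}
Let $\mu=\E[\tilde g^{(B)}]$, the mean over both data and noise. The \emph{centred} and \emph{swamping} estimators are
\begin{equation}\label{eq:estimators}
\boxed{
\begin{aligned}
\Scent&=(\tilde g^{(B)}-g^{(B)})(\tilde g^{(B)}-g^{(B)})^\top/\beta,\\
\Sswamp&=(\tilde g^{(B)}-\mu)(\tilde g^{(B)}-\mu)^\top/\beta .
\end{aligned}}
\end{equation}

\paragraph{Why is one calculation enough?}
As \citet{jamshidi2026calibrated} point out, a clean gradient weights $J_iJ_i^\top$ by $r_i^2$, whereas the GGN weights it by $a_i$. The noise raises the expected weight from $r_i^2$ to $r_i^2+n\beta a_i$ and leaves the mean gradient unchanged. It therefore adds $\beta G$ to the covariance of the batch gradient. If the batch is constant, the clean gradient has no covariance to add to, and $\mu=g^{(B)}$, so the two estimators coincide.

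\paragraph{Formal statement.}
We state the theorem with its bias matrix and constant made explicit.

\begin{theorem}[\citealp{jamshidi2026calibrated}]\label{thm:main}
Let the samples of $B$ be i.i.d.\ from a distribution $\mathcal D$ and satisfy Eq.~\eqref{eq:moments}. Under the noise rule of Eq.~\eqref{eq:noise},
\begin{equation}\label{eq:claim}
\E_\xi\bigl[\Scent\mid B\bigr]=G^{(B)},\qquad
\E\bigl[\Sswamp\bigr]=G+\Delta/(n\beta).
\end{equation}
Here $\Delta=\Cov(g_1)$ is determined by $\mathcal D$ and $w$ alone, whatever the noise law, and
\begin{equation}\label{eq:bound}
\|\Delta/(n\beta)\|_{\mathrm{op}}\le \E\|g_1\|_2^2/(n\beta)=\mathcal O(1/(n\beta)).
\end{equation}
\end{theorem}

Appendix~\ref{app:main} contains the complete proof. It also gives the centred identity for every fixed batch, and the swamping identity for independent samples with different distributions, with $\Delta$ replaced by $\sum_i\Cov(g_i)/n$.

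\textbf{Remark (the noise rule).}
The original rule displays conditioning on $x_i$ only, with the understanding that the noise is drawn without looking at $y_i$. Its proof uses $\E[\xi_i\mid x_i,y_i]=0$ and $\E[\xi_i^2\mid B]=na_i$, so Eq.~\eqref{eq:noise} adds no hypothesis. Moments given $x_i$ alone would not suffice. For example, take $f_w\equiv w$ at $w=0$, $A(z)=z^2/2$, $y_i$ uniform on $\{-1,1\}$, and $\xi_i=\sqrt n\,y_i$. Then $G=1$ and $\tilde g_i=-(1+\sqrt{n\beta})\,y_i$, so the swamping bias is $2/\sqrt{n\beta}+1/(n\beta)$.

\textbf{Vector outputs.}
With a matrix in place of $a_i$, the proof covers vector-valued models, including multi-class cross-entropy. Appendix~\ref{app:vector} gives the statement and the proof.

\subsection{Special case: layer blocks of ReLU networks}

For a layer with weight vector $u_j$, let $[\,\cdot\,]_{jj}$ denote the corresponding diagonal block of a matrix, and put $H^{(B)}_{jj}=\sum_i\nabla^2_{u_j}\ell(f_w(x_i),y_i)/n$. For ReLU networks these Hessian blocks are known to equal the GGN blocks \citep{botev2017practical}. This yields the following form of Proposition~3.2 of \citet{jamshidi2026calibrated}.

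\begin{proposition}\label{prop:relu}
In the setting of Theorem~\ref{thm:main}, let $f_w$ be a feed-forward ReLU network whose pre-activations at $w$ are almost surely non-zero. Then
\begin{equation}
\E_\xi\bigl[[\Scent]_{jj}\mid B\bigr]=H^{(B)}_{jj},\qquad
\E\bigl[[\Sswamp]_{jj}\bigr]=\E\bigl[H^{(B)}_{jj}\bigr]+[\Delta]_{jj}/(n\beta).
\end{equation}
\end{proposition}

See Appendix~\ref{app:relu} for the proof.

\textbf{Remark (order of expectation and differentiation).}
The original proposition has $\nabla^2_{u_j}\E[\ell]$ in place of $\E[H^{(B)}_{jj}]$. These can differ when the pre-activations are non-zero almost surely but not bounded away from zero. Take $f=\max(u^\top x,0)$, $x\sim\mathcal N(0,I_2)$, $y=1$ and $A(z)=z^2/2$. Then $\E[\ell]=\|u\|_2^2/4-\|u\|_2/\sqrt{2\pi}$. At $u=e_1$ its Hessian is $I/2-e_2e_2^\top/\sqrt{2\pi}$, whereas the expected batch Hessian is $\E[\mathbf 1\{u^\top x>0\}\,xx^\top]=I/2$. Theorem~\ref{thm:main} concerns only the GGN and is unaffected.

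\section{Comparison with earlier proofs}

We compare with two baselines. \textbf{(i)} The \emph{original proof} is Appendix~B.1 of \citet{jamshidi2026calibrated}, the only written proof of the whole theorem that we know. \textbf{(ii)} The \emph{two-stage proof} is the natural way to shorten it with standard tools. One first sums over the independent perturbations to get $\Cov(\tilde g^{(B)}\mid B)=\beta G^{(B)}$, as in \citet{martens2012estimating}. One then invokes the law of total covariance,
\[
\Cov(\tilde g^{(B)})=\E\bigl[\Cov(\tilde g^{(B)}\mid B)\bigr]+\Cov\bigl(\E[\tilde g^{(B)}\mid B]\bigr),
\]
and sums a second time, now over the independent samples, to evaluate the last term as $\Delta/n$.

Table~\ref{tab:comparison} lists the steps. Both baselines make one batch calculation with the data fixed and another with the data random. We make only the second, since it contains the first. The interaction between data and noise is settled in the same scalar line that uses the calibration, namely $\E[(r_i-\sqrt\beta\,\xi_i)^2\mid x_i,y_i]=r_i^2+n\beta a_i$.

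\begin{table}[h]
\centering
\caption{Steps needed to obtain both identities of Theorem~\ref{thm:main}.}
\label{tab:comparison}
\small
\begin{tabular}{lccc}
\toprule
 & Original & Two-stage & This paper\\
\midrule
Uses of covariance additivity & 2 & 2 & 1\\
Evaluations of the noise second moment & 2 & 1 & 1\\
Own calculation for the centred estimator & yes & yes & no\\
Data and noise combined by & four-matrix expansion & total covariance & a scalar square\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Calibrated target noise adds $\beta$ times the expected batch GGN to the gradient covariance of any batch of independent samples. The swamping identity is this statement for i.i.d.\ samples, and the centred identity is this statement for constant samples.

\textbf{Limitations.}
The earlier proofs are already elementary, and our ingredients are textbook facts. Our contribution is to arrange them so that one calculation proves everything, and the saving is smaller over the two-stage proof than over the original. Like the original theorem, the result concerns expectations at a fixed parameter with the exact centre $\mu$. We do not treat concentration or the optimal choice of noise law.

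\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Consider any independent samples satisfying Eq.~\eqref{eq:moments}, identically distributed or not. Given $(x_i,y_i)$, the scalar $r_i-\sqrt\beta\,\xi_i$ has mean $r_i$ and mean square $r_i^2+n\beta a_i$. Hence $\tilde g_i=(r_i-\sqrt\beta\,\xi_i)J_i$ is square-integrable, and
\begin{equation}\label{eq:one}
\E[\tilde g_i]=\E[g_i],\qquad
\E[\tilde g_i\tilde g_i^\top]=\E[g_ig_i^\top]+n\beta\,\E[a_iJ_iJ_i^\top].
\end{equation}
The $\tilde g_i$ are independent, so their covariances add, and Eq.~\eqref{eq:one} gives
\begin{equation}\label{eq:identity}
\boxed{\frac{\Cov(\tilde g^{(B)})}{\beta}
=\frac1{n^2\beta}\sum_{i=1}^n\Cov(\tilde g_i)
=\E[G^{(B)}]+\frac1{n^2\beta}\sum_{i=1}^n\Cov(g_i).}
\end{equation}

\emph{For an i.i.d.\ batch}, this reads $\E[\Sswamp]=G+\Delta/(n\beta)$, and $\|\Delta\|_{\mathrm{op}}\le\tr\Delta\le\E\|g_1\|_2^2<\infty$.

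\emph{For a fixed batch}, the samples are constants, so they are independent and satisfy Eq.~\eqref{eq:moments}. Now $\tilde g^{(B)}$ has mean $g^{(B)}$ and every $\Cov(g_i)$ is zero, so Eq.~\eqref{eq:identity} reads $\E_\xi[\Scent\mid B]=G^{(B)}$. \qed

\subsection{Proof of Proposition~\ref{prop:relu}}\label{app:relu}

If the pre-activations at $x_i$ are non-zero, their signs are constant near $w$, so $f_w(x_i)$ is locally affine in $u_j$. The chain rule then gives $\nabla^2_{u_j}\ell(f_w(x_i),y_i)=[a_iJ_iJ_i^\top]_{jj}$. Thus $H^{(B)}_{jj}=[G^{(B)}]_{jj}$ almost surely, and the claim is the $(j,j)$ block of Eq.~\eqref{eq:claim}. \qed

\section{Extension to vector outputs}\label{app:vector}

Let $f_w(x)$ and $y$ lie in $\R^C$, and let $\ell(z,y)=A(z)-y^\top z$ with $A$ convex and twice differentiable. Let $J_i\in\R^{d\times C}$ have the gradients of the $C$ outputs at $x_i$ as its columns, and put
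\[
r_i=\nabla A(f_w(x_i))-y_i,\quad M_i=\nabla^2A(f_w(x_i)),\quad
g_i=J_ir_i,\quad G^{(B)}=\sum\nolimits_{i=1}^nJ_iM_iJ_i^\top/n .
\]
Draw $\xi_i\in\R^C$ as before, now with conditional mean zero and conditional covariance $nM_i$, and define the estimators by Eq.~\eqref{eq:estimators}. The choice $A(z)=\log\sum_ce^{z_c}$ in the next statement gives Proposition~C.1 of \citet{jamshidi2026calibrated}.

\begin{proposition}
If the samples are i.i.d., $\E\|g_1\|_2^2<\infty$ and $\E\tr(J_1M_1J_1^\top)<\infty$, then Eqs.~\eqref{eq:claim} and \eqref{eq:bound} hold with $G=\E[G^{(B)}]$ and $\Delta=\Cov(g_1)$.
\end{proposition}

\begin{proof}
We have $\tilde g_i=J_i(r_i-\sqrt\beta\,\xi_i)$. Given $(x_i,y_i)$, the vector $r_i-\sqrt\beta\,\xi_i$ has mean $r_i$ and second-moment matrix $r_ir_i^\top+n\beta M_i$. So for any sample satisfying the two moment conditions, $\tilde g_i$ is square-integrable and Eq.~\eqref{eq:one} holds with $J_iM_iJ_i^\top$ in place of $a_iJ_iJ_i^\top$. The rest of Appendix~\ref{app:main} uses only Eq.~\eqref{eq:one} and independence, and applies unchanged.
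\end{proof}

\end{document}
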